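# The Price of Indexing in Opportunistic Access: A Square-Root Law for Outage

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user senses $M$ of $N$ independent Gilbert-Elliott channels in each slot. The channels have equal bandwidth, start in steady state, and may have different transition probabilities. We measure a policy by its outage, the discounted fraction of sensing attempts that find a bad channel, and compare it with the optimal outage $\ell^*$. When all channels are positively correlated, we prove that the outage of Whittle's index policy is at most $2\sqrt{\ell^*}$ for all $N$, $M$ and discount factors. The exponent $1/2$ cannot be improved by any policy that ranks each channel by its own parameters and belief. When negative correlation is allowed, Whittle's index policy obeys no uniform bound of the form $C(\ell^*)^a$ with $a>0$. A different closed-form index has outage at most $10\sqrt{\ell^*}$ under any mixture of correlations. The lower bounds use many channels and discount factors close to one.

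**Index Terms**—Opportunistic access, restless multi-armed bandit, Whittle's index, index policy, outage, lower bound.

## I. INTRODUCTION

We study a user who has $N$ two-state Markov channels available but can sense only $M$ of them at a time. Liu and Zhao [1] cast this problem as a restless bandit. They proved indexability, computed Whittle's index in closed form, and reported near-optimal simulated performance on non-identical channels. We ask how close to optimal this policy is when the system can be made very reliable, and whether another index could do better.

### A. Performance of Index Policies

Whittle's index policy [3] is asymptotically optimal under a global attractor condition [4]. For two classes of Markov channels, asymptotic optimality has been proved under a recurrence condition [5]. For identical channels the policy coincides with the myopic policy [1], which is optimal under positive correlation and single-channel sensing [6]. Approximation factors for identical channels are given in [2].

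The closest work on non-identical channels is by Guha, Munagala and Shi [7]. For positively correlated channels, they show that a thresholded variant of Whittle's policy is a 2-approximation of the optimal throughput. They also show that index policies can lose a constant factor. Ortner *et al.* [8] prove that index policies are suboptimal for restless Markov bandits by comparing two systems that share some arms. Unbounded gaps for Whittle's policy are known in other models, where actions change the physical state of an arm [7], [9].

These results do not describe reliability. A 2-approximation of throughput may fail in half of the slots when the optimal policy fails once in a million. We are not aware of an earlier bound, uniform over non-identical channels, that forces the outage of Whittle's policy to vanish with $\ell^*$. Nor are we aware of an earlier unbounded outage ratio that applies to all indices.

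### B. Contribution

Throughout, bandwidths are equal, channels start in steady state, and the criterion is discounted.

**A guarantee for Whittle's index.** Under positive correlation, the unmodified policy has outage at most $2\sqrt{\ell^*}$.

**A matching limit for every index.** For each fixed $M$ and discount factors close to one, every index policy has outage of order at least $\sqrt{\ell^*}$ on some positively correlated system with $\ell^*$ arbitrarily small. Whittle's index therefore has the best possible exponent in this class. Its outage can nevertheless exceed that of the myopic policy by an arbitrarily large factor.

**Failure and repair under negative correlation.** For $M=1$ and discount factors close to one, we construct systems with $\ell^*\le 2^{-L^2}$ on which Whittle's policy has outage at least $2^{-14L}$. A simple two-step index restores the exponent $1/2$ for all Gilbert-Elliott channels.

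The use of a potential function at a single balanced charge is inspired by [7]. Our lower bound for all indices extends the idea in [8] of testing one index on several systems.

## II. PROBLEM FORMULATION

### A. Channels and Outage

The channels are independent stationary Markov chains $S_i(t)\in\{0,1\}$, $t\ge0$, with unit bandwidth. State 1 is good and state 0 is bad. Omitting the channel label, we assume $p_{01}+p_{10}>0$ and write

$$\rho=p_{11}-p_{01},\qquad \omega_o=\frac{p_{01}}{p_{01}+p_{10}},\qquad \mathcal T^n(\omega)=\omega_o+\rho^n(\omega-\omega_o).$$

A channel is *positively correlated* if $\rho\ge0$ and *negatively correlated* otherwise. Its *belief* $\omega(t)$ is the probability that it is good, given past observations. The belief equals $\omega_o$ until the channel is first sensed. It equals $\mathcal T^n(S)$ when the last observation was $S$ and has age $n$. Beliefs thus lie between $p_{01}$ and $p_{11}$.

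A policy $\pi$ senses $M$ channels in each slot. A *failure* is a sensing of a bad channel. Let $F(t)$ be the number of failures in slot $t$. For a discount factor $\beta\in[0,1)$, define

$$\langle Y\rangle=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E Y(t),\qquad \ell(\pi)=\frac{\langle F\rangle}{M},\qquad \ell^*=\inf_\pi\ell(\pi).$$

We call $\ell(\pi)$ the *outage* of $\pi$. The discounted reward in [1] is $M(1-\ell(\pi))/(1-\beta)$, so the two criteria have the same optimal policies.

### B. Index Policies

*Definition 1:* An *index policy* senses the $M$ channels with the largest values of $I(P_i,\omega_i(t))$, where $P_i$ is the transition matrix of channel $i$. The function $I$ is arbitrary and may depend on $N$, $M$ and $\beta$. Ties go to the smaller channel label.

Only Theorem 2 uses the tie-breaking rule. The myopic policy has $I=\omega$.

### C. Whittle's Index Policy

Consider one channel with a charge $\lambda$ per sensing, which is equivalent to a subsidy $\lambda$ for passivity. Its value function satisfies

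$$V(\omega)=\max\big\{\beta V(\mathcal T\omega),\ \omega-\lambda+\beta[\omega V(p_{11})+(1-\omega)V(p_{01})]\big\}.\tag{1}$$

Value iteration shows that $V$ is nonnegative and convex, and that it is nondecreasing if $\rho\ge0$.

We use the following results of [1, Theorems 1–3], whose proofs are in [2]. Whittle's index $W(\omega)$ is nondecreasing in $\omega$. The passive action is optimal at $\omega$ if and only if $\lambda\ge W(\omega)$, and both actions are optimal at equality. If $\rho\ge0$, then

$$W(\omega)=\frac{\omega}{1-\beta p_{11}+\beta\omega}\qquad(\omega_o\le\omega\le p_{11}).\tag{2}$$

We write $\ell_W$ for the outage of Whittle's index policy.

### D. The Two-Step Index Policy

For $m\in\{1,2\}$, let

$$G_m(\omega)=\frac{\omega}{1-\beta^m\,\mathcal T^m(1)+\beta^m\omega}.$$

Thus $G_1$ extends formula (2) to all beliefs.

*Definition 2:* The *two-step index policy* uses the index $G_2$, in which $\mathcal T^2(1)=p_{11}^2+p_{10}p_{01}$.

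## III. THE SQUARE-ROOT LAW

Theorems 1–4 are the main results. We prove the two upper bounds in this section and the two lower bounds in Section IV.

**Theorem 1:** If all channels are positively correlated, then $\ell_W\le2\sqrt{\ell^*}$ for all $N$, $M$ and $\beta$.

**Theorem 2:** For every $M\ge1$ and $\varepsilon\in(0,1/2)$ there is $\beta_0<1$ with the following property. For every $\beta\in[\beta_0,1)$ and every index policy $\pi$, there is a system of positively correlated channels with

$$0<\ell^*\le\varepsilon\qquad\text{and}\qquad \ell(\pi)\ge\Big(\frac12-\varepsilon\Big)\sqrt{\ell^*/M}.$$

**Theorem 3:** Let $M=1$. For every integer $L\ge12$ there is a system of $L^2+1$ negatively correlated channels and one memoryless channel such that, for all $\beta$ sufficiently close to one,

$$\ell^*\le2^{-L^2}\qquad\text{and}\qquad \ell_W\ge2^{-14L}.$$

**Theorem 4:** For arbitrary correlations and all $N$, $M$ and $\beta$, the two-step index policy has outage at most $10\sqrt{\ell^*}$.

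Fix $M$. Define the *exponent* of a policy as the supremum of those $a\ge0$ for which $\ell\le C(\ell^*)^a$ holds, with one constant $C$, for all systems and all $\beta$. The theorems give the following.

**Corollary 1:** For every $M$, the largest exponent of an index policy is exactly $1/2$. Whittle's index has exponent $1/2$ over positively correlated systems. For $M=1$, it has exponent $0$ over all systems.

### A. Two Single-Channel Facts

**Lemma 1:**

(a) If $\rho\ge0$, then $W\le G_1$ on $[p_{01},p_{11}]$.

(b) Suppose that under charge $\lambda$ the passive action is optimal at $\mathcal T^j\omega$ for all $0\le j<n$, where $n\le\infty$. Then no sensing rule started from $\omega$ has positive expected discounted net reward over the first $n$ slots.

*Proof:* (a) Take $\lambda=W(\omega)$, so that sensing is optimal at $\omega$ and at $p_{11}$. Put $g=V(p_{11})$, $b=V(p_{01})$ and $d=1-\beta p_{11}$. Equation (1) at $p_{11}$ gives

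$$d(g-b)=p_{11}-\lambda-(1-\beta)b\le p_{11}-\lambda .$$

Since $V(\mathcal T\omega)\ge b$, optimality of sensing at $\omega$ gives $\omega-\lambda+\beta\omega(g-b)\ge0$. Together these yield $\lambda\le\omega/(d+\beta\omega)$.

(b) For finite $n$ we have $V(\omega)=\beta^nV(\mathcal T^n\omega)$. Follow the given rule for $n$ slots, discard its observations, and then act optimally from belief $\mathcal T^n\omega$. Sensing does not affect the channel, so the second part alone earns $\beta^nV(\mathcal T^n\omega)=V(\omega)$. The first part therefore earns at most zero. For $n=\infty$ we have $V(\omega)=0$. ∎

### B. Failures on Channels with a High Index

Fix $k\in(0,1]$ and put $\lambda=1/(1+k)$. Under an index policy, call a channel *low* in a slot if its index is below $\lambda$, and *high* otherwise.

**Lemma 2:** Consider Whittle's policy on positively correlated channels, or the two-step policy on arbitrary channels. Then

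$$\langle\text{failures on high channels}\rangle\le k\,\langle\text{sensings of high channels}\rangle .$$

*Proof:* Let $m=1$ in the first case and $m=2$ in the second. Put

$$\alpha=\beta^m,\quad \hat p_i=\mathcal T_i^m(1),\quad d_i=1-\alpha\hat p_i,\quad x_i=\frac{\omega_i}{d_i},\quad X=\frac{\lambda}{1-\alpha\lambda}.$$

Then $G_m=x_i/(1+\alpha x_i)$. This increases with $x_i$ and equals $\lambda$ at $x_i=X$. Also $1+\alpha X=(1+k)X$.

Treat each residue class of slots modulo $m$ separately. For one class, introduce $M$ tokens, all initially free. In each slot of the class, pair the tokens with the $M$ sensed channels so that a sensed channel holding a token is paired with that token. Then update each token as follows.

- If its partner is good, the token moves to its partner.
- If its partner is bad and holds it, the token becomes free.
- Otherwise the token is unchanged.

No channel ever holds two tokens.

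Every channel has index at most $G_m$, and every holder has index exactly $G_m$. For $m=2$ this is the definition. For $m=1$ it follows from Lemma 1(a) and (2), since a holder was last seen good.

Give a token the value $y=\max\{X,x_i\}$ if channel $i$ holds it, and $y=X$ if it is free. Let $y'$ be its value $m$ slots later, and put

$$\Delta=\alpha(y'-X)-(y-X)=1+\alpha y'-y-kX .$$

Let $j$ be its partner. The holder, if any, is either $j$ or an unsensed channel, so its index is at most that of $j$.

If $j$ is low, then $y=X$ and $\Delta\ge0$.

If $j$ is high, then $x_j\ge y$. Condition on past observations and on the state of $j$. The conditional mean of a future belief equals the conditional probability that the channel is good at that time. This gives three lower bounds on the conditional mean of $1+\alpha y'$.

- If $j$ is good, it is at least $1+\alpha\hat p_j/d_j=1/d_j$.
- In all cases, it is at least $1+\alpha X\ge X$.
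- If $j$ is bad and $i\ne j$ holds the token, it is at least $1+\alpha\hat p_ix_i=1-\omega_i+x_i\ge x_i$.

Now average over the state of $j$. If $j$ does not hold the token, then

$$\mathbb E[1+\alpha y']-y\ge x_j+(1-\omega_j)y-y\ge(1-\omega_j)X .$$

If $j$ holds the token, then

$$\mathbb E[1+\alpha y']-y\ge x_j+(1-\omega_j)X-y\ge(1-\omega_j)X .$$

So, given past observations, $\mathbb E\Delta\ge X(1-\omega_j-k)$ whenever $j$ is high.

The sum of $\beta^t\Delta$ over the class telescopes to zero, because $y$ is bounded and starts at $X$. Since $1-\omega_j$ is the conditional failure probability, summing over tokens and classes proves the lemma. ∎

### C. Low Channels Are Costly for Every Policy

Run two arbitrary policies $\pi$ and $\sigma$ on the same channel realizations, and fix one channel. Let $\omega(t)$ be the belief of $\pi$ about this channel. Let $A(t)$ indicate that $\sigma$ senses it, and let $f(t)=A(t)(1-S(t))$.

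In the next two proofs we condition on the entire paths of the other channels and on any randomization. Each policy then becomes a deterministic sensing rule for the fixed channel. By independence, the law of this channel and the meaning of the beliefs are unchanged.

If $\pi$ senses the channel in slot $t_0$, the ensuing *episode* runs from slot $t_0+1$ through the next sensing by $\pi$, or forever if there is none. Given the channel's path through $t_0$, the episode and the beliefs of $\pi$ in it are deterministic.

**Lemma 3:** If $\rho\ge0$, then

$$\big\langle A\,\mathbf 1\{W(\omega)<\lambda\}\big\rangle\le(1+1/k)\langle f\rangle .$$

*Proof:* The net reward of $\sigma$ under charge $\lambda$ is $A(S-\lambda)=(1-\lambda)A-f$, and $1/(1-\lambda)=1+1/k$.

If $W(\omega_o)<\lambda$, apply Lemma 1(b) from $\omega_o$ with $n=\infty$. This gives $(1-\lambda)\langle A\rangle\le\langle f\rangle$.

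Otherwise, $W(\omega)<\lambda$ implies $\omega<\omega_o$. Such slots occur only in episodes that follow a failure of $\pi$. In such an episode the belief is nondecreasing, so these slots form an initial segment. Given the past, $\sigma$ acts on this segment as a sensing rule started from $p_{01}$. By Lemma 1(b), its expected discounted net reward there is nonpositive. Summing over episodes proves the claim. ∎

**Lemma 4:** For every channel,

$$\big\langle A\,\mathbf 1\{G_2(\omega)<\lambda\}\big\rangle\le(1+24/k)\langle f\rangle .$$

*Proof:* Call a slot low if $G_2(\omega)<\lambda$. The inequality $G_m(\omega)<1/(1+k)$ is equivalent to

$$k\omega<D_m:=\beta^m(1-\mathcal T^m(1))+(1-\beta^m)(1-\omega).$$

Suppose $\rho\ge0$. Since $1-\mathcal T^2(1)\le2p_{10}$, we have $D_2\le2D_1$. In a low slot, therefore, $W\le G_1<1/(1+k/2)$. Lemma 3 with $k/2$ in place of $k$ gives the claim.

Suppose $\rho<0$. Put $r=-\rho$, $\eta=1-r$ and $u=1-\omega_o$. Then

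$$1-\mathcal T^2(1)=u(1-r^2)\in[u\eta,\,2u\eta],\qquad 1-\omega\le p_{10}=u(1+r)\le2u .$$

Hence in every low slot

$$\omega<\bar\omega:=\frac{6u\max\{\eta,\,1-\beta\}}{k}.$$

*Case 1: $\eta\le1-\beta$.* The first slot $t_1$ in which $\sigma$ senses the channel is deterministic, so $\langle f\rangle\ge(1-\beta)\beta^{t_1}u$. For each $t\ge t_1$, the probability that slot $t$ is low and the channel is good is at most $\bar\omega$. Successful sensings in low slots thus contribute at most $\bar\omega\beta^{t_1}\le(6/k)\langle f\rangle$. Failed sensings contribute at most $\langle f\rangle$.

*Case 2: $u\eta\ge k/24$.* Consider the first sensing by $\sigma$, or any sensing whose predecessor was a success. It fails with conditional probability at least $u(1-r^2)\ge k/24$. These sensings contribute at most $(24/k)\langle f\rangle$. Every other sensing is the next one after a failure, and these contribute at most $\langle f\rangle$.

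*Case 3: $\eta>1-\beta$ and $u\eta<k/24$.* Now $\bar\omega=6u\eta/k<1/4$. We may assume that low slots can occur, so $p_{11}<1/4$. It follows in turn that

$$u>\tfrac38,\qquad \eta<\tfrac19,\qquad \omega_o=\frac{p_{01}}{1+r}\ge\frac r{1+r}>\tfrac8{17},\qquad \frac u{\omega_o}<\tfrac98 .$$

In particular $\omega_o>\bar\omega$, so all low slots lie in episodes.

Since $ur=\omega_o-p_{11}\le\omega_o$, the belief at age $n$ is at least $\omega_o(1-r^{n-1})$ after either observation. A low slot of age $n$ therefore has $r^{n-1}>1-\bar\omega/\omega_o$. We have $\bar\omega/\omega_o<17/32$, and $-\ln(1-x)\le3x/2$ on $[0,17/32]$. Hence

$$(n-1)\eta\le-(n-1)\ln r<\frac{3\bar\omega}{2\omega_o}<\frac{11\eta}{k}.$$

So an episode contains at most $12/k$ low slots.

Condition on the past at the start of an episode. Let $t_1$ be the first low slot of the episode that $\sigma$ senses, and let $t_2$ be the first failure of $\sigma$ in the episode. Let $t^*$ be the deterministic value that $t_1$ would take if all observations of $\sigma$ in the episode were good. Undefined times are infinite, with $\beta^\infty=0$.

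If $t_1<t_2$, then $t_1=t^*$ and $S(t^*)=1$, an event of probability below $1/4$. If $S(t^*)=0$, then $t_2\le t^*$. Therefore

$$\mathbb E\beta^{t_1}\le\mathbb E\beta^{t_2}+\tfrac14\beta^{t^*},\qquad \mathbb E\beta^{t_2}\ge\tfrac34\beta^{t^*}.$$

The expected discounted number of low sensings in the episode is thus at most $(12/k)\mathbb E\beta^{t_1}\le(16/k)\mathbb E\beta^{t_2}$. Summing over episodes completes the proof. ∎

### D. Proof of Theorems 1 and 4

Let $\pi$ be the index policy in question. Put $C=1$ for Theorem 1 and $C=24$ for Theorem 4. Let

$$\phi=\frac1M\langle\text{number of low channels sensed by }\pi\rangle .$$

If $\pi$ senses $n\ge1$ low channels in a slot, then only $M-n$ channels are high. Any other policy $\sigma$ must then also sense at least $n$ channels that are low for $\pi$. Sum Lemma 3 or Lemma 4 over the channels and take the infimum over $\sigma$. This gives $\phi\le(1+C/k)\ell^*$.

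By Lemma 2,

$$\ell(\pi)\le k(1-\phi)+\phi\le k+(1-k)(1+C/k)\ell^*\le k+\frac{C\ell^*}{k}.$$

If $0<C\ell^*\le1$, choose $k=\sqrt{C\ell^*}$ to obtain $\ell(\pi)\le2\sqrt{C\ell^*}$. The same bound is trivial if $C\ell^*>1$, and follows by letting $k\to0$ if $\ell^*=0$. Finally, $2\sqrt{24}<10$. ∎

## IV. WORST-CASE EXAMPLES

### A. A Primary Channel and a Bank of Backups

For $\kappa,w\in(0,1/4]$ and $s\in(0,1]$, we use three positively correlated components.

- A *$(\kappa,s)$-primary* is a channel with $\omega_o=1-\kappa$ and $\rho=1-s$. Thus $p_{10}=\kappa s$.
- A *$(\kappa,w)$-bank* is a set of channels with $\omega_o=w$ and $p_{10}=\kappa w$. Thus $0\le\rho\le1-\kappa w$.
- A *perfect* channel has $p_{01}=p_{11}=1$.

Finding a good channel in a bank costs about $1/w$ failures and yields about $1/(\kappa w)$ successes. A bank in continuous use therefore has outage about $\kappa$. As a backup, it helps only if the primary's bad periods are much longer than the search. An index cannot take this into account, because it does not know which primary is present.

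**Lemma 5:** Suppose that a policy senses only a $(\kappa,s)$-primary, a $(\kappa,w)$-bank and $M-1$ perfect channels. Then

$$\langle F\rangle\ge\frac{\kappa(1-w)}{2+w/s}.$$

*Proof:* Let $b(t)$ indicate that the primary is bad. Let $Z(t)=\sum_i(\omega_i(t)-w)^+$, summed over the bank, and let $\rho$ be the bank's correlation. Note that $Z(0)=0$.

The term of an unsensed channel is multiplied by $\rho$ in each slot. For a channel sensed at belief $\omega$, the next term has mean

$$\rho\,\omega(1-w)=\rho(\omega-w)+\rho w(1-\omega).$$

Conditionally on the entire path of the primary, we therefore have $\mathbb EZ(t+1)\le\rho\,\mathbb E[Z(t)+wF(t)]$.

Given all channel states through slot $t'<t$, the probability that $b(t)=1$ is at most $\kappa+(1-s)^{t-t'}$. Iterating the recursion gives

$$\mathbb E[b(t)Z(t)]\le w\sum_{t'<t}\rho^{t-t'}\big(\kappa+(1-s)^{t-t'}\big)\,\mathbb EF(t').$$

Since $\sum_{n\ge1}\rho^n\le1/(\kappa w)$, it follows that $\langle bZ\rangle\le(1+w/s)\langle F\rangle$.

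In every slot the policy senses the primary or a bank channel. Given past observations and $b(t)=1$, this sensing fails with probability at least $1-w-Z(t)$. Hence $\langle F\rangle\ge\kappa(1-w)-\langle bZ\rangle$, and the lemma follows. ∎

To bound $\ell^*$, we divide time into frames of $n$ slots. If each frame has at most $cn$ expected failures, then

$$\langle F\rangle\le c\,\frac{n(1-\beta)}{1-\beta^n},\tag{3}$$

and the right side tends to $c$ as $\beta\to1$.

**Lemma 6:** Let $\delta>0$. Suppose that one channel is sensed per slot and that an unlimited $(\kappa',w')$-bank is available. There are $n$ and $s$ for which the following hold.

(a) Using the bank alone, some policy has at most $(1+\delta)\kappa'n$ expected failures per frame.

(b) Using also a $(\kappa,s)$-primary, some policy has at most $(1+\delta)\kappa\kappa'n$ expected failures per frame.

*Proof:* (a) Take a new bank channel at the start of the frame and after each failure, and otherwise stay. A *search* begins at the start of the frame and whenever a channel that was just seen good fails. The expected number of searches is at most $1+\kappa'w'n$. Each costs at most $1/w'$ expected failures, including a failure that triggers it. The total is at most $1/w'+\kappa'n$.

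(b) Sense the primary in the first slot of the frame. If it is good, stay on it for the whole frame. Otherwise proceed as in (a), with this failure triggering the first search. The total is at most $\kappa sn^2+\kappa(1/w'+\kappa'n)$.

Both claims follow by choosing $n\ge2/(\delta\kappa'w')$ and then $s\le\delta\kappa'/(2n)$. ∎

### B. Proof of Theorem 2

Fix a small $\delta\in(0,1/4]$. Let $\kappa_j=\delta(1+\delta)^{1-j}$, and choose $J$ with $\kappa_J\le\delta^2=\kappa_1^2$.

Set $s_1=1$ and define the remaining parameters recursively. Given $s_j$, put $w_j=\delta s_j$. Then take $s_{j+1}$ from Lemma 6 applied to the $(\kappa_j,w_j)$-bank, which we call bank $j$.

Choose $\beta_0$ so that, for $\beta\ge\beta_0$, the factor $n(1-\beta)/(1-\beta^n)$ is at most $1+\delta$ for each of the $J$ frame lengths involved. Given $\beta\ge\beta_0$, choose an integer $H\ge1$ with $M\beta^H\le\delta\kappa_J^2$.

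For $1\le j\le J$, system $\Sigma_j$ consists of a $(\kappa_j,s_j)$-primary, $M-1$ perfect channels, and all $J$ banks. Each bank has $MH$ channels, and bank $j$ has the smallest labels. All these systems have the same $N$.

*The optimal outage.* In $\Sigma_j$, always sense the perfect channels. If $j\ge2$, use the remaining sensing as in Lemma 6(b) with bank $j-1$. If $j=1$, use it as in Lemma 6(a) with bank $J$. In either case, each frame has at most $(1+\delta)^2\kappa_j^2$ expected failures per slot.

The bank lasts for at least $H$ slots, and later slots contribute at most $M\beta^H$ to $\langle F\rangle$. Thus

$$M\ell^*\le(1+\delta)^3\kappa_j^2+\delta\kappa_j^2\le(1+\delta)^4\kappa_j^2 .\tag{4}$$

Also $\ell^*>0$, because an imperfect channel must be sensed in slot 0.

*The index policy.* The index of a never-sensed bank channel is the same in all $J$ systems. Let $j$ be a bank for which this index is largest, and run $\pi$ on $\Sigma_j$.

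In each of the first $H$ slots, at least $M$ channels of bank $j$ have never been sensed. They outrank every never-sensed channel of the other banks. By induction, $\pi$ senses no other bank during these slots. Altering $\pi$ afterwards changes $\langle F\rangle$ by at most $M\beta^H$, so Lemma 5 gives

$$M\ell(\pi)\ge\Big(\frac{1-\delta}{2+\delta}-\delta\Big)\kappa_j .\tag{5}$$

For $\delta$ small enough, (4) and (5) prove the theorem. ∎

### C. Comparison with the Myopic Policy

The myopic policy has no guarantee like Theorem 1. Given a memoryless channel with $\omega_o=1/2$ and a large $(\kappa,1/4)$-bank, it never senses the bank and has outage $1/2$. By Lemma 6(a), $\ell^*\le2\kappa$ for $\beta$ close to one and a sufficiently large bank. On other systems, however, the myopic policy is far better than Whittle's.

**Proposition 1:** Let $M=1$ and $\kappa\in(0,1/4]$. There is a fixed system of positively correlated channels such that, for all $\beta$ sufficiently close to one,

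$$\ell_W\ge\kappa/3,\qquad \ell(\text{myopic})\le\kappa^2\big(4+2\ln(1/\kappa)\big).$$

*Proof:* Take a $(\kappa,\kappa)$-primary, a memoryless backup with $\omega_o=1-2\kappa$, and a $(\kappa,\kappa^2)$-bank of $2n$ channels.

Consider a bank channel just seen bad, under the charge $\lambda=1-\kappa$. Wait until age $n$, sense it, and continue while it is good for at most $n$ more slots. As $\beta\to1$ and then $n\to\infty$, the net reward tends to $(1-\lambda)/\kappa-\lambda=\kappa>0$. Fix $n$ so that the net reward is positive for all $\beta$ near one. Lemma 1(b) and monotonicity of $W$ then give $W(\mathcal T^{2n}(0))>1-\kappa$.

In every slot, some bank channel has never been sensed or has age at least $2n$. Its index exceeds the backup's index $1-2\kappa$. So Whittle's policy never senses the backup, and Lemma 5 gives $\ell_W\ge\kappa(1-\kappa^2)/(2+\kappa)\ge\kappa/3$.

The myopic policy never senses the bank, and its conditional failure probability is always at most $2\kappa$. Put $n_0=\lceil\kappa^{-1}\ln(1/\kappa)\rceil$. The primary's belief is at least $(1-\kappa)^2>1-2\kappa$ unless it was seen bad fewer than $n_0$ slots ago.

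For $t\ge1$, slot $t-1$ is therefore a success on the primary unless the primary was bad in one of the slots $t-n_0,\dots,t-1$. This exception has probability at most $\kappa+(n_0-1)\kappa^2\le\kappa(1+\ln(1/\kappa))$. After a success on the primary, the failure probability is $\kappa^2$. Each slot $t\ge1$ thus fails with probability at most $\kappa^2(3+2\ln(1/\kappa))$. Slot 0 contributes $(1-\beta)\kappa$, which is at most $\kappa^2$ for $\beta$ near one. ∎

### D. Proof of Theorem 3

The example uses channels that nearly alternate between good and bad. Whittle's index assumes that such a channel can be checked in a slot where it is probably good. We arrange for all of those slots to be taken by another channel.

*The system.* Put $K=L^2$, $c=2^{-L-1}$ and $\theta=1-6/L$. The channels are as follows.

- Channel 0 alternates exactly: $p_{01}=1$ and $p_{11}=0$.
- For $1\le j\le K$, channel $j$ has $p_{11}=\varepsilon_j<1/2$ and $p_{01}=1-\varepsilon_j$, where $(1-2\varepsilon_j)^2=2^{-1/h_j}$.
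- A memoryless backup has $\omega_o=1-c$.

Set $n_0=1$ and $n_j=Lh_j$. Choose the integers $h_j$ recursively, each a multiple of $n_{j-1}$ with $h_j\ge5n_{j-1}\theta^{1-j}$. The $\varepsilon_j$ decrease with $j$. We take $h_1$ large enough that $\varepsilon_1\le c$ and that the next step applies.

*Step 1: the optimal outage.* At the start of each frame of $n$ slots, sense channels $0,\dots,K$ once each. In each remaining slot, sense one that would be good under exact alternation, if there is one. The expected fraction of failures in a frame is at most

$$\frac{K+1}{n}+nK\varepsilon_1+2^{-K-1}.$$

This is below $2^{-K}$ if $n$ and then $h_1$ are large. By (3), $\ell^*\le2^{-K}$ for $\beta$ near one.

*Step 2: channel 0 takes every other slot.* Let $Q(x)=\beta[xV(p_{11})+(1-x)V(p_{01})]$, an affine function. Convexity gives $\beta V(\mathcal Tx)\le Q(x)$. Hence $W(x)\ge x$ for every channel, and

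$$x-\lambda+Q(x)\le V(x)\le(x-\lambda)^++Q(x).\tag{6}$$

The index of every channel other than channel 0 is at most $1-\varepsilon_K$, because no sensing is profitable at that charge.

For channel 0, sensing at belief $1/2$ and then in all good slots has net reward

$$\frac12-\lambda+\frac{\beta(1-\lambda)}{2(1-\beta)},$$

which is positive for $\lambda<1/(2-\beta)$. By Lemma 1(b), $W(1/2)\ge1/(2-\beta)$.

For $\beta$ near one, Whittle's policy therefore senses channel 0 in slot 0 and in every slot in which it is good. Call the other slots *free*. Given $S_0(0)$, these are all the odd slots or all the positive even slots. From now on we condition on $S_0(0)$.

*Step 3: a failure causes a long absence.* Consider channel $j\ge1$ and a charge $\lambda\in(1-2^{-L},1-c)$, so that $\varepsilon_j<\lambda<1-\varepsilon_j$. In (1), apply the upper bound of (6) to $V(p_{11})$ and $V(p_{01})$, and the lower bound to $V(\mathcal T\omega)$. The $Q$ terms cancel. The value of sensing minus the value of passivity is at most

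$$\omega-\lambda+\beta\omega(\lambda-\varepsilon_j)\le2\omega-\lambda .$$

Hence $W(\omega)<1-c$ whenever $2\omega\le1-2^{-L}$.

In the $n$th free slot after a failure, the belief satisfies $2\omega=1-2^{-n/h_j}$. For $n\le n_j$, channel $j$ is thus outranked by the backup. So after a failure, channel $j$ is not sensed for $n_j$ free slots.

*Step 4: the absences overlap.* In this step we count free slots only. Call a free slot *$j$-idle* if none of the channels $1,\dots,j$ is sensed in it. We claim that in any window of $n_j$ consecutive free slots, given all earlier channel states, the expected number of $j$-idle slots is at least $\theta^jn_j$.

The claim is trivial for $j=0$. Let $j\ge1$. The first sensing of channel $j$ in the window starts a *span* of $h_j$ free slots. The first sensing after that span starts another span, and so on. Let $R$ be the number of spans started in the window.

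By Step 3, a failure ends all sensing of channel $j$ in the window. Given the paths of the other channels, the starting times of the spans are deterministic as long as channel $j$ is found good. These times are at least $h_j$ apart. If the channel is good at one of them, it is good at the next with probability at most $3/4$. Hence $\Pr(R\ge i+1)\le(3/4)^{i-1}$ for $i\ge1$, and $\mathbb ER\le5$.

Divide the window into blocks of length $n_{j-1}$. Call a block *clear* if it meets no span that started in an earlier block. Whether a block is clear is determined before it begins. The other blocks have total length at most $Rh_j$. By induction, the clear blocks contain at least $\theta^{j-1}(n_j-5h_j)$ slots that are $(j-1)$-idle, in expectation.

Channel $j$ is sensed in a clear block only if a span starts in it. Discarding these blocks removes at most $5n_{j-1}\le\theta^{j-1}h_j$ slots in expectation. At least $\theta^{j-1}(n_j-6h_j)=\theta^jn_j$ remain, and they are $j$-idle. This proves the claim.

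*Step 5: the outage.* In a $K$-idle slot the policy senses the backup or the bad channel 0, so it fails with conditional probability at least $c$. The $i$th window of $n_K$ free slots ends by slot $2in_K$. Hence

$$\ell_W\ge c\,\theta^Kn_K(1-\beta)\sum_{i\ge1}\beta^{2in_K}.$$

The right side tends to $c\,\theta^K/2$ as $\beta\to1$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\theta^K\ge2^{-12L}$. For $\beta$ near one, it follows that $\ell_W\ge2^{-13L-3}\ge2^{-14L}$. ∎

## V. CONCLUSION

For equal-bandwidth Gilbert-Elliott channels started in steady state, the best discounted outage exponent that an index policy can guarantee is $1/2$. Whittle's index attains it under positive correlation, so a better exponent requires a policy outside the class of Definition 1. When negative correlation is allowed, Whittle's index has exponent zero for $M=1$, while the two-step index retains $1/2$. We have not determined the best leading constant or its dependence on $M$. Unequal bandwidths and arbitrary initial beliefs are not covered.
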